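\documentclass[11pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}_{\mathrm{ridge}}}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\lava}{\mathrm{lava}}
\renewcommand{\qedsymbol}{{\tiny\ensuremath{\blacksquare}}}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the deviation bound for lava}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The lava estimator of Chernozhukov, Hansen and Liao fits a regression coefficient as the sum of a ridge-penalized part and a lasso-penalized part. Its main guarantee is a finite-sample deviation bound for the prediction error under a fixed design and Gaussian noise. We give a short, self-contained proof of this bound that works directly with the lava residual. The proof needs no reduction to a lasso on transformed data. It also needs no argument that the estimation error lies in a restricted set, because that restriction turns out to have no effect on the design impact factor. Two more lines lower the constants and remove one of the four terms of the bound.
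\end{abstract}

\maketitle

\section{Introduction}

High-dimensional regression is usually made tractable by one of two assumptions. Either a few coefficients carry the signal, which is the setting for the lasso (\cite{tibshirani96}, \cite{BRT}), or the signal is spread thinly over many coefficients, which is the setting for ridge regression (\cite{HKZ}).

\cite{CHL}, henceforth CHL, allow both features at once. In the regression $Y=X\theta_0+U$ with $n$ observations and $p$ regressors, they write $\theta_0=\beta_0+\delta_0$, with $\beta_0$ dense and $\delta_0$ sparse. Their lava estimator is $\widehat\theta_{\lava}=\widehat\beta+\widehat\delta$, where
\begin{equation}\label{lava}
(\widehat\beta,\widehat\delta)\in\arg\min_{\beta,\delta\in\mathbb{R}^p}\Big\{\frac1n\|Y-X(\beta+\delta)\|_2^2+\lambda_2\|\beta\|_2^2+\lambda_1\|\delta\|_1\Big\}.
\end{equation}
Their main result, Theorem 3.3, bounds the prediction error of lava for an arbitrary fixed design.\footnote{Statement numbers and quoted formulas refer to the 2015 arXiv text of CHL.} Its proof has three layers. A matrix identity converts the profiled objective into a lasso objective on transformed data. A comparison of objective values is then split into two cases, so that the estimation error can be placed in a restricted set when it is large relative to the dense part. Finally, the ridge noise is bounded by importing a tail inequality for sub-Gaussian quadratic forms and applying a trace inequality.

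This note proves the same theorem with less work at each layer. First, we never compute the profiled objective. Optimality in $\beta$ gives a formula for the residual, optimality in $\delta$ gives an inequality for it, and we substitute one into the other. Second, we observe that every relevant vector enters the restricted set once it is shrunk toward zero, and that shrinking cannot increase the ratio that defines the design impact factor. Membership therefore never has to be checked, and the two cases disappear. Third, one application of Markov's inequality gives the noise term in exactly the required form.

The tools have well-known precedents. Arguing from first-order conditions, and completing a square to obtain leading constant one, is the method of \cite{KLT}; see also \cite{BT} and \cite{DHL}. Design impact factors are due to \cite{BCW}, whose version has no quadratic restriction, and \cite{Bellec} notes a scale invariance of the closely related ``large signal bias''. The noise bound is classical, and our proof of it is a Chernoff calculation of the kind in \cite{LM}. Our contribution is the direct route and the redundancy of the restricted set of CHL, which we have not seen stated. The later analyses of lava known to us, \cite{CBM} and \cite{BNX}, both start from the transformed lasso, and the latter also keeps a restricted set in its design impact factor.

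Section 2 shows the idea in one dimension. Section 3 states the results for regression, and Section 4 comments on their scope. The proofs are in the appendix.

\textbf{Notation.} We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector, $\|A\|$ for the operator norm of a matrix, and $A'$ for its transpose. The symbols $\vee$ and $\wedge$ stand for maximum and minimum. A \emph{split} is any pair $(\beta_0,\delta_0)$ with $\beta_0+\delta_0=\theta_0$.

\section{The idea in a canonical model}

Take $n=p=1$ and $X=1$. Let $k=\lambda_2/(1+\lambda_2)$, and let $\widehat U=Y-\widehat\beta-\widehat\delta$ be the residual. Optimality in $\beta$ says that $\widehat U=\lambda_2\widehat\beta$, that is, $\widehat U=k(Y-\widehat\delta)$. Optimality in $\delta$ says that $|\widehat U|\le\lambda_1/2$, and that $\widehat U=(\lambda_1/2)\sign(\widehat\delta)$ if $\widehat\delta\neq0$. Together these give
\begin{equation}\label{clip}
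\widehat U=(-\lambda_1/2)\vee\big(kY\wedge(\lambda_1/2)\big),
\end{equation}
which is the lava shrinkage rule in Lemma 2.1 of CHL. Thus the dense penalty enters only through the multiplier $k$, and the sparse penalty only through a constraint on the residual. The same is true in regression, where $k$ becomes a matrix. We use \eqref{clip} again only for examples.

\section{The Bound in the Regression Model}

\subsection{Setting and Definitions}
Let
$$
Y=X\theta_0+U,\qquad U\sim N(0,\sigma_u^2I_n),
$$
where $X\neq0$ is a fixed $n\times p$ matrix and $\sigma_u>0$. The columns of $X$ need not be normalized. Fix $0<\lambda_2<\infty$ and put\footnote{At the lasso endpoint $\lambda_2=\infty$, the same proof applies with $\widehat\beta=0$, $\PR=0$ and $V=S$.}
$$
S=X'X/n,\qquad \PR=X(X'X+n\lambda_2I_p)^{-1}X',\qquad \K=I_n-\PR .
$$
The nonzero eigenvalues of $\PR$ are $d/(d+\lambda_2)$, where $d$ runs over those of $S$. So $\K$ is positive definite and $\|\K\|\le1$. Directly from the definition, $\K X=\lambda_2X(S+\lambda_2I_p)^{-1}$, and hence
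\begin{equation}\label{forms}
\frac{X'\K X}{n}=\lambda_2S(S+\lambda_2I_p)^{-1},\qquad
V:=\frac{X'\K^2X}{n}=\lambda_2^2S(S+\lambda_2I_p)^{-2}.
\end{equation}
Let $\bar V$ be the largest diagonal entry of $V$. We use the semi-inner product $\langle u,v\rangle_{\K}=u'X'\K Xv/n$ on $\mathbb{R}^p$. Its seminorm $\|v\|_{\K}=\|\K^{1/2}Xv\|_2/\sqrt n$ satisfies
\begin{equation}\label{contract}
\frac1n\|\K Xv\|_2^2\le\|\K\|\,\|v\|_{\K}^2 .
\end{equation}

The penalty level and the design impact factor are those of CHL. Fix $c>1$ and $\alpha\in(0,1)$, and set
$$
\Lambda=\Big\|\frac2nX'\K U\Big\|_\infty,\qquad
\lambda_1=c\,\inf\{l:\Pr(\Lambda\le l)\ge1-\alpha\}.
$$
Since $\K X\ne0$, we have $\lambda_1>0$. For a given $\delta_0$, define
$$
G(\Delta)=\|\delta_0\|_1-\|\delta_0+\Delta\|_1+c^{-1}\|\Delta\|_1 .
$$
The restricted set and the design impact factor are
$$
\mathcal R=\{\Delta\ne0:\|\Delta\|_{\K}^2\le2\lambda_1G(\Delta)\},\qquad
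\iota=\iota(c,\delta_0,\lambda_1,\lambda_2)=\inf_{\Delta\in\mathcal R}\frac{\|\Delta\|_{\K}}{G(\Delta)} .
$$
An empty infimum and a ratio with zero denominator are read as $+\infty$. In particular, $\iota=\infty$ when $\delta_0=0$.

\subsection{Two Key Facts}
The first fact is the matrix form of the two conditions in Section 2.

\begin{lemma}[The Lava Residual]\label{residual}
For any solution of \eqref{lava}, the residual $\widehat U=Y-X\widehat\theta_{\lava}$ satisfies
\begin{gather}
\widehat U=\K(Y-X\widehat\delta),\label{foc1}\\
\frac2n\widehat U'X(\delta-\widehat\delta)\le\lambda_1\big(\|\delta\|_1-\|\widehat\delta\|_1\big)\quad\text{for all }\delta\in\mathbb{R}^p.\label{foc2}
\end{gather}
\end{lemma}

The second fact is that $\iota$, although defined on $\mathcal R$, controls $G$ everywhere.

\begin{lemma}[The Restriction Is Redundant]\label{free}
We have $\iota=\inf\{\|\Delta\|_{\K}/G(\Delta):G(\Delta)>0\}$. In particular, $\iota$ does not depend on $\lambda_1$, and if $\iota>0$ then
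$$
G(\Delta)\le\|\Delta\|_{\K}/\iota\quad\text{for all }\Delta\in\mathbb{R}^p .
$$
\end{lemma}

\begin{remark}[On the profile characterization]
Identity \eqref{foc1} is the formula for the fitted values in Theorem 3.1 of CHL. The other, longer half of that theorem says that $\widehat\delta$ minimizes $n^{-1}\|\K^{1/2}(Y-X\delta)\|_2^2+\lambda_1\|\delta\|_1$. We do not use it, but it follows at once: inserting \eqref{foc1} into \eqref{foc2} gives the optimality condition of this convex program. \qed
\end{remark}

\subsection{Deviation Bounds}
For a split $(\beta_0,\delta_0)$, let $\D=\PR U-\K X\beta_0$. This is the prediction error that ridge regression would make if $\delta_0$ were known. The next statement is Theorem 3.3 of CHL, strengthened by the factor $1/4$.

\begin{theorem}[Deviation Bound for Lava]\label{main}
Let $\epsilon\in(0,1)$. There is an event of probability at least $1-\alpha-\epsilon$ on which, for every solution of \eqref{lava} and every split,
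\begin{align}
\frac1n\|X\widehat\theta_{\lava}-X\theta_0\|_2^2
&\le\frac2n\|\K^{1/2}X(\widehat\delta-\delta_0)\|_2^2\,\|\K\|+\frac2n\|\D\|_2^2\label{first}\\
&\le\frac14\big(B_1(\delta_0)\vee B_2(\beta_0)\big)\|\K\|+B_3+B_4(\beta_0).\label{second}
\end{align}
On this event the prediction error is therefore at most the infimum of \eqref{second} over all splits. Here $\|\K\|\le1$ and
\begin{align*}
B_1(\delta_0)&:=\frac{8\lambda_1^2}{\iota^2}\le\frac{64\,\sigma_u^2c^2\,\bar V\log(2p/\alpha)}{n\,\iota^2},\\
B_2(\beta_0)&:=32\|\beta_0\|_{\K}^2=32\lambda_2\,\beta_0'S(S+\lambda_2I_p)^{-1}\beta_0,\\
B_3&:=\frac{4\sigma_u^2}{n}\Big[\sqrt{\tr(\PR^2)}+\|\PR\|\sqrt{2\log(1/\epsilon)}\Big]^2,\\
B_4(\beta_0)&:=\frac4n\|\K X\beta_0\|_2^2=4\beta_0'V\beta_0\le\frac18B_2(\beta_0)\|\K\|.
\end{align*}
\end{theorem}

If the intermediate expression in \eqref{first} is not wanted, the same argument gives more.

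\begin{theorem}[A Bound without $B_4$]\label{sharp}
Whenever $\Lambda\le\lambda_1/c$, every split satisfies
\begin{equation}\label{oracle}
\frac1n\|X\widehat\theta_{\lava}-X\theta_0-\PR U\|_2^2\le\|\K\|\Big(\|\beta_0\|_{\K}^2+\frac{\lambda_1^2}{4\iota^2}\Big).
\end{equation}
Consequently, with probability at least $1-\alpha-\epsilon$,
$$
\frac1n\|X\widehat\theta_{\lava}-X\theta_0\|_2^2\le\frac{\|\K\|}{16}\inf_{\beta_0+\delta_0=\theta_0}\big\{B_1(\delta_0)+B_2(\beta_0)\big\}+\frac{B_3}{2}.
$$
\end{theorem}

\begin{remark}[On the constants]\label{constants}
Neither coefficient in \eqref{oracle} can be lowered. In the model of Section 2 we have $\K=k$, and the left side of \eqref{oracle} is $(kU-\widehat U)^2$. If $U=0$, $\delta_0=0$ and $\beta_0$ is small, then \eqref{clip} shows that both sides equal $k^2\beta_0^2$. If $\delta_0\ne0$, then $G(\Delta)\le(1+c^{-1})|\Delta|$ with equality at $\Delta=-\delta_0$, so $\iota=\sqrt k/(1+c^{-1})$. For $U=-\lambda_1/(2ck)$, $\beta_0=0$ and large positive $\delta_0$, both sides then equal $(1+c^{-1})^2\lambda_1^2/4$. \qed
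\end{remark}

\begin{remark}[Comparison with the original statement]
The quantities $B_1,\dots,B_4$ are exactly those of CHL. Two details of their display need comment.

\textbf{1)} The infimum is printed there directly after the right side of \eqref{first}. That expression itself depends on the split and is unbounded in it. The chain must therefore be read split by split, with the infimum taken afterwards, as above.

\textbf{2)} The auxiliary estimate of $B_1$ is printed with $32\bar V^2$ where we have $64\bar V$. The printed form is a slip. In the model of Section 2, $\bar V=k^2$ and $\lambda_1=2c\sigma_ukz$, where $z$ is the $1-\alpha/2$ quantile of $N(0,1)$. For $\delta_0\neq0$ the printed estimate would say that $z^2\le k^2\log(2/\alpha)$, which fails for small $k$. The deviation bound in terms of $B_1,\dots,B_4$ is not affected. \qed
\end{remark}

\section{Discussion}

The deviation bound for lava comes down to a single inequality, \eqref{key} below. Its derivation uses nothing about the $\ell_1$ penalty except that it is a norm. Hence \eqref{key} and \eqref{oracle} hold for any norm penalty, such as a group penalty, provided that $G$ is defined with that norm and $\Lambda$ with its dual. Both inequalities are also deterministic. To treat another error distribution, one needs only a quantile of $\Lambda$ and a tail bound for $\|\PR U\|_2$.

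\appendix

\section{Proofs for Section 3}

\subsection{Proof of Lemma \ref{residual}}
The normal equations in $\beta$ are $(X'X+n\lambda_2I_p)\widehat\beta=X'(Y-X\widehat\delta)$. So $X\widehat\beta=\PR(Y-X\widehat\delta)$, which is \eqref{foc1}. Next keep $\widehat\beta$ fixed and move $\widehat\delta$ to $\widehat\delta+t(\delta-\widehat\delta)$, where $0<t\le1$. By the triangle inequality, the objective in \eqref{lava} increases by at most
$$
t\Big\{\lambda_1\big(\|\delta\|_1-\|\widehat\delta\|_1\big)-\frac2n\widehat U'X(\delta-\widehat\delta)\Big\}+O(t^2).
$$
The increase is nonnegative, so dividing by $t$ and letting $t\downarrow0$ gives \eqref{foc2}. \qed

\subsection{Proof of Lemma \ref{free}}
Let $G(\Delta)>0$. For $0<t\le1$ we have $\|\delta_0+t\Delta\|_1\le(1-t)\|\delta_0\|_1+t\|\delta_0+\Delta\|_1$, that is, $G(t\Delta)\ge tG(\Delta)$. Since $\|t\Delta\|_{\K}^2=t^2\|\Delta\|_{\K}^2$, it follows that $t\Delta\in\mathcal R$ for small $t$. Therefore
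$$
\iota\le\frac{\|t\Delta\|_{\K}}{G(t\Delta)}\le\frac{\|\Delta\|_{\K}}{G(\Delta)} .
$$
Conversely, every point of $\mathcal R$ with a finite ratio has $G>0$. \qed

\subsection{A Gaussian Tail Bound}

\begin{lemma}\label{tail}
Let $Z\sim N(0,I_n)$, let $A$ be symmetric with $\|A\|=1$, and put $a=\sqrt{\tr(A^2)}$. Then $\Pr(\|AZ\|_2>a+b)\le e^{-b^2/2}$ for all $b>0$.
\end{lemma}

\begin{proof}
Let $a_i$ be the eigenvalues of $A$, and take $s=b/(a+b)$. Since $(1-x)^{-1}\le e^{x/(1-x)}$ for $0\le x<1$,
$$
\Ep\, e^{s\|AZ\|_2^2/2}=\prod_i(1-sa_i^2)^{-1/2}\le\exp\Big(\frac{sa^2}{2(1-s)}\Big)=e^{ab/2}.
$$
By Markov's inequality, the probability is at most $e^{ab/2-s(a+b)^2/2}=e^{-b^2/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\textbf{Step 1.} By the choice of $\lambda_1$, and by Lemma \ref{tail} with $A=\PR/\|\PR\|$, $Z=U/\sigma_u$ and $b=\sqrt{2\log(1/\epsilon)}$, the event
\begin{equation}\label{event}
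\Lambda\le\lambda_1/c\quad\text{and}\quad\frac4n\|\PR U\|_2^2\le B_3
\end{equation}
has probability at least $1-\alpha-\epsilon$. It does not involve the split. We work on this event.

Fix a split and put $\Delta=\widehat\delta-\delta_0$. By \eqref{foc1}, $\widehat U=\K U-\K X(\Delta-\beta_0)$, so
\begin{equation}\label{error}
X\widehat\theta_{\lava}-X\theta_0=U-\widehat U=\PR U+\K X(\Delta-\beta_0)=\K X\Delta+\D .
\end{equation}
With \eqref{contract}, this proves \eqref{first}. Moreover,
$$
\frac2n\|\D\|_2^2\le\frac4n\|\PR U\|_2^2+\frac4n\|\K X\beta_0\|_2^2\le B_3+B_4(\beta_0).
$$

\textbf{Step 2.} We may assume that $\iota>0$, since otherwise $B_1=\infty$. Put $\rho=\lambda_1/(2\iota)$, so that $B_1=32\rho^2$. Substitute the formula for $\widehat U$ into \eqref{foc2} with $\delta=\delta_0$. Then use $\Lambda\le\lambda_1/c$ and Lemma \ref{free}:
\begin{equation}\label{key}
\begin{split}
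2\langle\Delta-\beta_0,\Delta\rangle_{\K}
&\le\lambda_1\big(\|\delta_0\|_1-\|\delta_0+\Delta\|_1\big)+\frac2nU'\K X\Delta\\
&\le\lambda_1G(\Delta)\le2\rho\|\Delta\|_{\K}.
\end{split}
\end{equation}
By the Cauchy--Schwarz inequality, $\|\Delta\|_{\K}\le\rho+\|\beta_0\|_{\K}$. Hence
$$
2\|\Delta\|_{\K}^2\le8\big(\rho^2\vee\|\beta_0\|_{\K}^2\big)=\frac14\big(B_1(\delta_0)\vee B_2(\beta_0)\big),
$$
which proves \eqref{second}.

\textbf{Step 3.} It remains to check the side relations. Those for $B_2$ and $B_4$ are \eqref{forms} and \eqref{contract}. The $j$th coordinate of $2X'\K U/n$ is $N(0,4\sigma_u^2V_{jj}/n)$, so the union bound gives $\Pr(\Lambda>l)\le2p\exp\{-nl^2/(8\sigma_u^2\bar V)\}$ for $l>0$. Thus $\lambda_1^2\le8c^2\sigma_u^2\bar V\log(2p/\alpha)/n$, which is the estimate of $B_1$. \qed

\subsection{Proof of Theorem \ref{sharp}}
Again we may assume that $\iota>0$. Inequality \eqref{key} used only the condition $\Lambda\le\lambda_1/c$, and it gives
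$$
\|\Delta-\beta_0\|_{\K}^2-\|\beta_0\|_{\K}^2=2\langle\Delta-\beta_0,\Delta\rangle_{\K}-\|\Delta\|_{\K}^2\le2\rho\|\Delta\|_{\K}-\|\Delta\|_{\K}^2\le\rho^2 .
$$
By \eqref{error} and \eqref{contract}, this implies \eqref{oracle}. The right side of \eqref{oracle} equals $\|\K\|(B_1+B_2)/32$, so the second claim follows on the event \eqref{event} from $\|x+y\|_2^2\le2\|x\|_2^2+2\|y\|_2^2$. \qed

\end{document}
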